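# Beyond a Single Base: Non-Monotone Adaptive Submodular Maximization under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers non-monotone adaptive submodular maximization under a matroid constraint. For a cardinality constraint $k$, Tang (2021) proved that drawing each item at random from the $k$ best ones gives a $1/e$ approximation without pointwise submodularity. We ask what this pool of candidates should be under a matroid. Our first contribution is an exact answer for a single step: we determine the best trade-off between the utility gained and the utility displaced from an unknown feasible set. The optimal pool is in general wider than a base and is not sampled uniformly. Our second contribution is a policy built on this pool whose approximation ratio exceeds $0.33$ for every matroid and every prior. The best published ratio known to us is $1/6$, or about $0.172$ under pointwise submodularity. Finally, we obtain ratio $0.33-\epsilon$ with $O(n\epsilon^{-2}\log^2(k/\epsilon))$ value oracle queries in expectation, where $n$ is the number of items and $k$ is the rank.

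## 1. Introduction

Randomized greedy algorithms are a basic tool for maximizing non-monotone submodular functions. In the non-adaptive setting, Buchbinder et al. (2014) obtain ratio $1/e$ under a cardinality constraint by repeatedly drawing one of the $k$ best items. Under a matroid, their Residual Random Greedy draws from a maximum-weight base of the contracted matroid. They prove ratio $1/4$ for it, and Ganz et al. (2023) refine the analysis to about $0.275$. Larger ratios are known, including $1/e$ (Feldman et al. 2011) and at least $4/9$ (Aggarwal and Lu 2026), while polynomially many queries cannot beat $8/17$ (Feldman and Kuhnle 2026). The algorithms with these larger ratios round a fractional solution or undo earlier choices.

In adaptive submodular maximization (Golovin and Krause 2011a), choices cannot be undone. Each item has a random state that is revealed when the item is selected, and states may be correlated. For example, one may install sensors one at a time, with a quota for each region, and learn after each installation whether the sensor works. Interference between sensors makes the utility non-monotone.

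For monotone utilities, the greedy policy has ratio $1/2$ under a matroid (Golovin and Krause 2011b). For non-monotone utilities under a cardinality constraint, Gotovos et al. (2015) obtain $1/e$ assuming pointwise submodularity, and Tang (2021) removes that assumption. Tang (2021) also treats partition matroids, but only for monotone utilities. To our knowledge, the best published non-monotone guarantees for matroids come from results on $p$-systems. They are $1/6$ (Tang 2022) and, under pointwise submodularity, $1/(3+2\sqrt2)\approx0.172$ (Cui et al. 2021).

Our question arises from the analysis of the linear-time policy in Tang (2021). That analysis bounds the damage caused by non-monotonicity using only the largest probability with which any one item is selected. Adding candidates therefore costs nothing in this bound. Under a matroid, however, each selected item may block an item of the optimal solution. *Which items should random greedy draw from, and at what rates?*

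**Our contributions.** We first solve the one-step problem exactly. Suppose that each item has a rate in $[0,1]$ and that displaced weight is charged at price $\beta\in(0,1)$. The best net gain that can be guaranteed, per unit weight of an unknown independent set, is
$$\kappa(\beta)=1-\big(\max\{0,\ \beta-\sqrt{1-\beta}\}\big)^2$$
(Theorem 1). A single base guarantees only $1-\beta$. We then lower the price over time and obtain a policy with ratio greater than $0.33$ under adaptive submodularity alone (Theorem 2). This nearly doubles the published ratio and comes within $0.04$ of the ratio for a cardinality constraint. Finally, we make the number of queries nearly linear (Theorem 3).

Several ingredients come from earlier work. Lemma 2 is the argument of Tang (2021). Buchbinder et al. (2014) use a pool of more than $k$ items for a cardinality constraint in their Wide Random Greedy. Capping rates in continuous time goes back to Feldman et al. (2011). Poisson clocks drive the non-adaptive exchange algorithms of Ganz Rozenman et al. (2026) and Kulik et al. (2026). Lazy evaluation is due to Minoux (1978), and Buchbinder et al. (2017) combine it with random greedy.

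## 2. Preliminaries

We write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $w(S)$ for $\sum_{e\in S}w_e$.

### 2.1. Items and States

Let $E$ be a set of $n$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from an arbitrary prior. A partial realization $\psi$ assigns states to a set $\mathrm{dom}(\psi)\subseteq E$, and $\Phi\sim\psi$ means that $\Phi$ agrees with $\psi$ on that set. We consider only partial realizations of positive probability. The restriction of $\Phi$ to $S$ is denoted by $\Phi_S$. Given a utility function $f:2^E\times O^E\to\mathbb R_{\ge0}$, put
$$F(\psi)=\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi]\ \ge 0 .$$

### 2.2. Policies and Problem Formulation

A policy $\pi$ selects items one at a time, using the states seen so far and random coins that are independent of $\Phi$. If $E(\pi,\Phi)$ is the selected set, its expected utility is $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$.

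We are given a matroid $\mathcal M=(E,\mathcal I)$ of rank $k\ge1$ through an independence oracle. We may assume that it has no loops. A policy is feasible if its selected set always lies in $\mathcal I$. Fix an optimal feasible policy $\pi^{opt}$, which may be taken to be deterministic, and put
$$S^*=E(\pi^{opt},\Phi),\qquad \mathrm{OPT}=f_{avg}(\pi^{opt}).$$
Running times count arithmetic operations and oracle calls.

### 2.3. Adaptive Submodularity

A value oracle query returns
$$\Delta(e\mid\psi)=\mathbb E[f(\mathrm{dom}(\psi)+e,\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi].$$

**Definition 1** (Golovin and Krause 2011a). The function $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi'$ extends $\psi$ and $e\notin\mathrm{dom}(\psi')$.

We do not assume monotonicity. Nor do we assume pointwise submodularity, that is, submodularity of each $f(\cdot,\phi)$.

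Suppose that a policy with fixed coins has observed $\psi$. Every realization that agrees with $\psi$ produces the same run up to that point. This gives the following standard fact.

**(P)** Given the coins and the observations $\psi$ of a policy, $\Phi$ is distributed as the prior conditioned on $\Phi\sim\psi$. Hence the conditional expected utility is $F(\psi)$, and selecting $e$ changes it by $\Delta(e\mid\psi)$ in expectation.

### 2.4. Displacement Costs

Let $\mathcal N$ be a loopless matroid on a set $V$, with rank function $\mathrm{rk}$ and weights $w_e>0$. For $K\subseteq V$, write $K_{\ge s}=\{o\in K:w_o\ge s\}$.

**Definition 2.** The *displacement cost* of $e\in V$ with respect to an independent set $K$ is
$$\tau_e(K)=\max\{s>0: e\in\mathrm{span}(K_{\ge s})\},$$
with $\tau_e(K)=0$ if $e\notin\mathrm{span}(K)$.

If $e\in K$, then $\tau_e(K)=w_e$. If $K+e$ is dependent, then $\tau_e(K)$ is the weight of the lightest item of $K$ on the circuit of $K+e$. This is the cheapest item whose removal makes room for $e$.

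We use two standard facts. First, if $B$ is a maximum-weight base, then $B_{\ge s}$ spans $V_{\ge s}$ for every $s$. Second, the polytope
$$P(\mathcal N)=\{x\ge0: x(T)\le \mathrm{rk}(T)\text{ for all }T\subseteq V\}$$
is the convex hull of the indicator vectors of independent sets (Edmonds 1970).

## 3. Revisiting the Candidate Pool of Random Greedy

We begin with a single step. In the application, $\mathcal N$ is the residual matroid, $w$ lists the current marginal utilities, and $K$ is a part of the optimal solution that can still be added. Without knowing $K$, we must choose rates $r\in[0,1]^V$. Their *net gain* at price $\beta\in(0,1)$ is
$$\Gamma_\beta(r,K)=\sum_{e\in V}r_ew_e-\beta\sum_{e\in V\setminus K}r_e\tau_e(K).$$
Put
$$\delta=\sqrt{1-\beta},\qquad \lambda=(\max\{0,\beta-\delta\})^2,\qquad\kappa(\beta)=1-\lambda .$$

Algorithm 1 gives rate one to every item that pays for the most expensive displacement it could cause. The other items may produce a net loss, and the algorithm packs these possible losses into $\lambda P(\mathcal N)$.

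> **Algorithm 1.** $\mathrm{Rates}(\mathcal N,w,\beta)$
>
> 1. Find a maximum-weight base $B$. Put $c_e=\tau_e(B)$ and $\rho_e=w_e/c_e$ for all $e\in V$.
> 2. Call $e$ *near* if $\rho_e\ge\beta$, and *far* otherwise. Set $r_e=1$ for near items and $r_e=0$ for far items.
> 3. If $\lambda>0$, start from $x=0$ and process the far items in non-increasing order of weight. Raise $x_e$ as much as the constraints $x\in P(\mathcal N)$ and $\lambda x_e\le\beta-\rho_e$ allow, and set $r_e=\lambda x_e/(\beta-\rho_e)$.
> 4. Return $r$.

**Theorem 1.** *For every $\beta\in(0,1)$, Algorithm 1 runs in polynomial time and returns $r\in[0,1]^V$ such that*
$$\Gamma_\beta(r,K)\ge\kappa(\beta)\,w(K)\quad\text{for every independent set }K.$$
*No rule for choosing $r\in[0,1]^V$ guarantees a constant larger than $\kappa(\beta)$, even on matroids of rank one.*

*Proof:* We start with the running time. The largest increase of $x_e$ that stays in $P(\mathcal N)$ is $\min_{T\ni e}(\mathrm{rk}(T)-x(T))$. This is a submodular minimization, which takes strongly polynomial time (Schrijver 2000). The optimality of $\kappa(\beta)$ is proved in the appendix. For the inequality, we need a preparation lemma.

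**Lemma 1.** *Let $J$ and $K$ be independent sets.*

*(a) $\sum_{e\in J}\tau_e(K)\le w(K)$. In particular, $c(J)\le w(B)$.*

*(b) $\tau_e(K)\le c_e$ and $w_e\le c_e$ for all $e\in V$.*

*(c) Let $K'\subseteq K$, and suppose that every $o\in K'$ is spanned by $J_{\ge w_o}$. Then there is an injection $h:K'\to J\setminus(K\setminus K')$ such that $(K\setminus K')\cup h(K')$ is independent and*
$$\tau_{h(o)}(K)\le w_o\le w_{h(o)}\quad\text{for all }o\in K'.$$

*Proof:* (a) For $s>0$, the set $\{e\in J:\tau_e(K)\ge s\}$ is independent and is spanned by $K_{\ge s}$. It therefore has at most $|K_{\ge s}|$ items. Integrate over $s$.

(b) Both claims hold because $B_{\ge s}$ spans $V_{\ge s}$ for every $s$.

(c) Start with $I=K$ and process $K'$ in non-decreasing order of weight, keeping $I$ independent. When $o$ is processed, it is spanned by $J_{\ge w_o}$ but not by $I-o$. Hence some $e\in J_{\ge w_o}$ lies outside $\mathrm{span}(I-o)$. Set $h(o)=e$ and replace $I$ by the independent set $I-o+e$.

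At this step, $I-o$ contains $K\setminus K'$ and all earlier values of $h$, so $e$ differs from all of them. It also contains every item of $K$ that is strictly heavier than $o$, so $\tau_e(K)\le w_o$. At the end, $I=(K\setminus K')\cup h(K')$. $\Box$

We return to the theorem. Fix $K$ and write $\tau_e=\tau_e(K)$. Let $K_1=\{o\in K:r_o=1\}$ and $K_2=K\setminus K_1$. All items of $K_2$ are far. Since $\tau_o=w_o$ on $K$,
$$\Gamma_\beta(r,K)\ge\sum_{e\in V}r_e(w_e-\beta\tau_e)+\beta w(K_1).$$
Every near item satisfies $w_e\ge\beta c_e\ge\beta\tau_e$, and all items of $B$ are near. By Lemma 1(a), the near items contribute at least $w(B)-\beta w(K)$ to the sum. Thus
$$\Gamma_\beta(r,K)\ge w(B)-\beta w(K_2)+\sum_{e\text{ far}}r_e(w_e-\beta\tau_e).\tag{1}$$

*Case $\lambda=0$.* Here $\beta^2\le1-\beta$, so $1/\beta-\beta\ge1$. The last sum in (1) vanishes, and $w(B)\ge c(K)\ge w(K_1)+w(K_2)/\beta$. Hence $\Gamma_\beta(r,K)\ge w(K)$.

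*Case $\lambda>0$.* Write $x=\mathbb E[\mathbf 1_J]$ for a random independent set $J$ of far items.

Let $o\in K_2$. Since $r_o<1$, the increase of $x_o$ was stopped by a set $T\ni o$ with $x(T)=\mathrm{rk}(T)$. Let $T_o$ consist of the items of $T$ processed up to and including $o$. At that moment $x(T_o)=\mathrm{rk}(T)\ge\mathrm{rk}(T_o)$, so the final $x$ satisfies $x(T_o)=\mathrm{rk}(T_o)$. It follows that $|J\cap T_o|=\mathrm{rk}(T_o)$ with probability one. Every item of $T_o$ has weight at least $w_o$, so $J_{\ge w_o}$ spans $o$.

The right side of (1) is the expectation of
$$Q(J)=w(B)-\beta w(K_2)+\lambda\sum_{e\in J}\frac{w_e-\beta\tau_e}{\beta-\rho_e}.$$
Fix $J$ in the support, and take $h$ from Lemma 1(c) with $K'=K_2$. By Lemma 1(a) and (b),
$$w(B)\ge c(K_1\cup h(K_2))\ge w(K_1)+\sum_{o\in K_2}\frac{w_o}{\rho_{h(o)}}.\tag{2}$$
For each $e\in J$ we have
$$\frac{w_e-\beta\tau_e}{\beta-\rho_e}=-\tau_e+\frac{w_e-\rho_e\tau_e}{\beta-\rho_e}.$$
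The last numerator equals $\rho_e(c_e-\tau_e)\ge0$. If $e=h(o)$, it is at least $(1-\rho_e)w_o$. Together with Lemma 1(a), this gives
$$\sum_{e\in J}\frac{w_e-\beta\tau_e}{\beta-\rho_e}\ \ge\ -w(K)+\sum_{o\in K_2}w_o\frac{1-\rho_{h(o)}}{\beta-\rho_{h(o)}}\ =\ -w(K_1)+\sum_{o\in K_2}\frac{\delta^2w_o}{\beta-\rho_{h(o)}}.\tag{3}$$
By (2) and (3),
$$Q(J)\ge(1-\lambda)w(K_1)+\sum_{o\in K_2}w_o\left(\frac1{\rho_{h(o)}}+\frac{\lambda\delta^2}{\beta-\rho_{h(o)}}-\beta\right).$$
Since $\sqrt\lambda=\beta-\delta$ and $\delta^2=1-\beta$, we have $1+\delta\sqrt\lambda=\beta(1+\delta)$. For $0<\rho<\beta$, the Cauchy–Schwarz inequality now yields
$$\frac1\rho+\frac{\lambda\delta^2}{\beta-\rho}-\beta\ \ge\ \frac{(1+\delta\sqrt\lambda)^2}{\beta}-\beta\ =\ \beta\delta(2+\delta)\ =\ 1-\lambda.\tag{4}$$
Hence $Q(J)\ge(1-\lambda)w(K)$. Taking the expectation over $J$ completes the proof. $\Box$

## 4. Adaptive Pooled Greedy Policy

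The Adaptive Pooled Greedy Policy $\pi^{apg}$ runs over the time interval $[t_0,1)$, where $t_0=100/191$. At time $t$ it computes the rates $r$ at price $\beta(t)$ and selects each item $e$ with intensity $\gamma(t)r_e$, where
$$\beta(t)=\frac{1-t}{t},\qquad\gamma(t)=\frac1{t\,\kappa(\beta(t))}.$$
The price falls from $0.91$ to $0$, because blocking an optimal item matters less when little time remains.

> **Algorithm 2.** Adaptive Pooled Greedy Policy $\pi^{apg}$
>
> 1. Set $A=\emptyset$. Generate a Poisson process on $[t_0,1)$ with intensity $n\gamma(t)$.
> 2. At each arrival time $t$, in increasing order:
>    - Let $V=\{e\notin A: A+e\in\mathcal I,\ \Delta(e\mid\Phi_A)>0\}$, and put $w_e=\Delta(e\mid\Phi_A)$ for $e\in V$.
>    - Let $\mathcal N$ be the contraction $\mathcal M/A$ restricted to $V$.
>    - Set $r=\mathrm{Rates}(\mathcal N,w,\beta(t))$, with $r_e=0$ outside $V$.
>    - Draw $e$ uniformly from $E$. With probability $r_e$, add $e$ to $A$ and observe its state.
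> 3. Return $A$.

Define
$$\mu(t)=\int_t^1\exp\Big(-\int_t^u\gamma(v)\,dv\Big)du,\qquad\alpha=\mu(t_0).$$
The appendix shows that $\alpha>0.33$ and $\int_{t_0}^1\gamma<1$.

**Theorem 2.** *Let $f$ be adaptive submodular. Under any matroid constraint, $\pi^{apg}$ is feasible and satisfies $f_{avg}(\pi^{apg})\ge\alpha\,\mathrm{OPT}$, where $\alpha>0.33$. It makes $O(nk)$ value oracle queries and runs in expected polynomial time.*

*Proof:* We count queries first. The marginal utilities change only after a selection, so $n(k+1)$ queries suffice. The expected number of arrivals is less than $n$. Feasibility follows from the definition of $V$.

The approximation ratio rests on two preparation lemmas. The first is implicit in Tang (2021).

**Lemma 2.** *For every partial realization $\psi$ and every $r\in[0,1]^E$,*
$$\sum_{e\in E}r_e\Delta(e\mid\psi)\ge-F(\psi).$$

*Proof:* Let $T=\{e:\Delta(e\mid\psi)<0\}$, which is disjoint from $\mathrm{dom}(\psi)$. The left side is at least $\sum_{e\in T}\Delta(e\mid\psi)$. Adding the items of $T$ one at a time and using adaptive submodularity, we get
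$$\sum_{e\in T}\Delta(e\mid\psi)\ge\mathbb E[F(\Phi_{\mathrm{dom}(\psi)\cup T})\mid\Phi\sim\psi]-F(\psi)\ge-F(\psi).\qquad\Box$$

Let $A_t$ be the set selected by time $t$. For the analysis only, we maintain a set $K_t\subseteq S^*\cap V$ with $A_t\cup K_t\in\mathcal I$. Initially $K=S^*\cap V$. When the policy selects $e$, we update $K$ as follows.

1. If $e\in K$, remove $e$ at no charge.
2. If $e\notin K$ and $K+e$ is dependent in $\mathcal N$, remove the lightest item of $K$ on the circuit and *charge* its weight $\tau_e(K)$. Here $\mathcal N$ and $w$ are taken just before the selection.
3. After the state of $e$ is observed, remove at no charge all items whose marginal utility is no longer positive.

These rules preserve both properties of $K_t$. Let $\ell(t)$ be the expected total charge up to time $t$, and put
$$g(t)=\mathbb E[F(\Phi_{A_t})],\qquad z(t)=\mathbb E[F(\Phi_{A_t\cup S^*})].$$
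The set $A_t\cup S^*$ is itself selected by a policy: run $\pi^{apg}$ until time $t$, then run $\pi^{opt}$ from its start. So (P) applies to it. We have
$$g(1)=f_{avg}(\pi^{apg}),\qquad g(t_0)\ge0,\qquad \ell(t_0)=0,\qquad z(t_0)=\mathrm{OPT}.$$
Below, $V$, $w$ and $r$ take their values at time $t$.

**Lemma 3.** *For every $t$, $\ z(t)\le g(t)+\ell(t)+\mathbb E[w(K_t)]$.*

*Proof:* For $o\in S^*$, let $S^*_{<o}$ be the set that $\pi^{opt}$ selects before $o$. By (P),
$$z(t)-g(t)=\mathbb E\sum_{o\in S^*\setminus A_t}\Delta(o\mid\Phi_{A_t\cup S^*_{<o}}).$$
By adaptive submodularity, the term for $o$ is at most $\Delta(o\mid\Phi_{A_u})$ for every $u\le t$. If $o\in K_t$, the term is therefore at most $w_o$. If $o$ was removed by rule 2, it is at most the charge for $o$. Otherwise $o$ had a non-positive marginal utility at some time, and the term is at most zero. $\Box$

We can now prove the ratio. The triple $(\Phi,A_t,K_t)$ is a finite-state Markov jump process with bounded intensities. Hence $g$, $\ell$ and $z$ are Lipschitz. By (P), for almost every $t$,
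$$g'=\gamma\,\mathbb E\sum_{e\in V}r_ew_e,\qquad \ell'=\gamma\,\mathbb E\sum_{e\in V\setminus K_t}r_e\tau_e(K_t),\qquad z'=\gamma\,\mathbb E\sum_{e\in V}r_e\Delta(e\mid\Phi_{A_t\cup S^*}).$$
The first and third formulas use the fact that $r$ is determined by $t$ and the observations $\Phi_{A_t}$.

Theorem 1 holds for all independent sets at once, so it applies to the random set $K_t$. Since $t\beta(t)=1-t$ and $t\gamma(t)\kappa(\beta(t))=1$, it gives
$$t\,g'-(1-t)\,\ell'\ \ge\ \mathbb E[w(K_t)].\tag{5}$$
Lemma 2 gives $z'\ge-\gamma z$. Since $\mu\ge0$ and $\mu'=\gamma\mu-1$, we obtain
$$(\mu z)'\ge-z.\tag{6}$$
Consider the potential
$$U(t)=t\,g(t)-(1-t)\,\ell(t)+\mu(t)z(t).$$
By (5), (6) and Lemma 3,
$$U'\ \ge\ g+\ell+\mathbb E[w(K_t)]-z\ \ge\ 0 .$$
Therefore $g(1)=U(1)\ge U(t_0)\ge\alpha\,\mathrm{OPT}$. $\Box$

*Remark:* If $r$ is the indicator vector of a maximum-weight base, Lemma 1(a) gives the constant $1-\beta$ in place of $\kappa(\beta)$. The same proof, with $\gamma(t)=1/(2t-1)$ and the best starting time $5/8$, then gives ratio $1/4$. The step from $1/4$ to $0.33$ is due to the choice of the pool.

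## 5. A Faster Policy: Nearly Linear Query Complexity

The Lazy Pooled Greedy Policy $\pi^{lpg}$ computes its rates from stored marginal utilities. An outdated value can distort the rates of other items, so the policy audits stored values at random.

Fix $\epsilon\in(0,1/2]$ and let $W=\max_e\Delta(e\mid\emptyset)$. If $W\le0$, selecting nothing is optimal, so assume $W>0$. Since singletons are feasible and $f\ge0$, we have $W\le\mathrm{OPT}$. Put
$$D=n\lceil\epsilon^{-1}\ln(k/\epsilon)\rceil,\qquad L=D/\epsilon .$$
An item with stored value $w_e$ is *stale* if $\Delta(e\mid\Phi_A)<(1-\epsilon)w_e$, and *fresh* otherwise.

> **Algorithm 3.** Lazy Pooled Greedy Policy $\pi^{lpg}$
>
> 1. Set $A=\emptyset$, $G=0$, and $w_e=\Delta(e\mid\emptyset)$ for all $e$.
> 2. At time $t\in[t_0,1)$, let $V=\{e\notin A:A+e\in\mathcal I,\ w_e>\epsilon W/k\}$. Let $\mathcal N$ be $\mathcal M/A$ restricted to $V$, and let $r=\mathrm{Rates}(\mathcal N,w,\beta(t))$.
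> 3. Each $e\in V$ has a *selection clock* of intensity $\gamma(t)r_e$ and an *audit clock* of intensity $\gamma(t)r_ew_eL/(W+G)$.
> 4. When either clock of $e$ rings, query $\Delta(e\mid\Phi_A)$.
>    - If $e$ is stale, *correct* it by setting $w_e=\Delta(e\mid\Phi_A)$.
>    - Otherwise, if it was the selection clock that rang, add $e$ to $A$, observe its state, and increase $G$ by $w_e$.
> 5. Return $A$ at time $1$.

All intensities are at most $\gamma(t)L$. The clocks can therefore be simulated by thinning, as in Algorithm 2, in expected time polynomial in $n$ and $1/\epsilon$. The simulation needs no value queries.

**Theorem 3.** *Let $f$ be adaptive submodular. Under any matroid constraint, $\pi^{lpg}$ is feasible and satisfies $f_{avg}(\pi^{lpg})\ge(\alpha-6\epsilon)\mathrm{OPT}$. Its expected number of value oracle queries is $O(n\epsilon^{-2}\log^2(k/\epsilon))$.*

*Proof:* Feasibility again follows from the definition of $V$, and we begin with the queries. A correction reduces a stored value to less than $1-\epsilon$ times its previous value. An item leaves $V$ for good once its value is at most $\epsilon W/k$. So there are at most $D$ corrections. There are also $n$ initial queries and at most $k$ selections.

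The remaining queries are audits of fresh items. The audit intensity of an item is $Lw_e/(W+G)$ times its selection intensity. The expected number of these audits is thus
$$L\cdot\mathbb E\sum_{\text{selections}}\frac{w_e}{W+G},$$
where $G$ is taken just before each selection. Each summand $y$ lies in $[0,1]$, so $y\le2\ln(1+y)$. The logarithms telescope, and $G\le kW$, so the sum is at most $2\ln(k+1)$. This proves the query bound.

For the ratio, define $K_t$, $g$, $\ell$, $z$ and $U$ as in Section 4, with the stored values as weights. Replace rule 3 by the rule that an item leaves $K$ at no charge when its stored value drops to $\epsilon W/k$ or below. Every stored value is a marginal utility from an earlier time, and $|S^*|\le k$. The proof of Lemma 3 therefore gives
$$z\le g+\ell+\mathbb E[w(K_t)]+\epsilon W.\tag{7}$$
Each item is selected with intensity at most $\gamma$, and this intensity is determined by the coins and observations so far. Hence (6) still holds.

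Let
$$X(t)=\gamma\,\mathbb E\sum_{e\in V\text{ stale}}r_ew_e,\qquad Y(t)=\gamma\,\mathbb E\sum_{e\in V\text{ fresh}}r_ew_e .$$
Then $g'\ge(1-\epsilon)Y$ and $\ell'\le\gamma\,\mathbb E\sum_{e\in V\setminus K_t}r_e\tau_e(K_t)$. Theorem 1, applied to the stored values, yields
$$t\,g'-(1-t)\,\ell'\ge\mathbb E[w(K_t)]-X-\epsilon Y.\tag{8}$$
From (6), (7) and (8) we get $U'\ge-\epsilon W-X-\epsilon Y$.

It remains to integrate the error terms. Let $G_1$ be the final value of $G$. Since the policy is feasible, $g(1)\le\mathrm{OPT}$, and so
$$\int_{t_0}^1Y\,dt=\mathbb E[G_1]\le\frac{g(1)}{1-\epsilon}\le2\,\mathrm{OPT}.$$
Now assign the cost $(W+G)/L$ to every audit that finds a stale item. By the choice of the audit intensity, the expected total cost is exactly $\int_{t_0}^1X\,dt$. There are at most $D$ such audits, so
$$\int_{t_0}^1X\,dt\le\frac DL\,\mathbb E[W+G_1]\le3\epsilon\,\mathrm{OPT}.$$
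It follows that $g(1)=U(1)\ge U(t_0)-6\epsilon\,\mathrm{OPT}\ge(\alpha-6\epsilon)\mathrm{OPT}$. $\Box$

## 6. Conclusion

We determined the optimal one-step trade-off between gain and displacement for random greedy under a matroid. The resulting policy has ratio greater than $0.33$ for non-monotone adaptive submodular utilities, and a lazy version needs only a nearly linear number of queries.

The optimality in Theorem 1 concerns the one-step inequality, and we do not claim that $\alpha$ is the best possible ratio. It remains open whether $1/e$ can be reached under a matroid, and whether the logarithmic factors in Theorem 3 can be removed.

## 7. Appendix

### 7.1. Optimality of the Constant in Theorem 1

A matroid with a single item shows that the constant cannot exceed $1$. This settles the case $\lambda=0$.

Suppose $\lambda>0$. Take a rank-one matroid with one heavy item of weight $1$ and $m$ light items of weight $\theta=1/(1+\delta)$. From $\beta(1+\delta)=1+\delta\sqrt\lambda$ we get $\beta-\theta=\delta\sqrt\lambda/(1+\delta)>0$. Put
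$$R^*=\frac{\lambda}{\beta-\theta}=\frac{(1+\delta)\sqrt\lambda}{\delta}.$$
Consider any $r\in[0,1]^V$, and let $R$ be the total rate of the light items.

If $R\ge R^*$, let $K$ consist of the heavy item. Then $w(K)=1$ and
$$\Gamma_\beta(r,K)\le1-R(\beta-\theta)\le1-\lambda .$$

If $R<R^*$, let $K$ consist of a light item whose rate is at most $R/m$. Then
$$\frac{\Gamma_\beta(r,K)}{w(K)}\le\frac1\theta-\beta+R(1-\beta)+\frac Rm\le\delta(1+\delta)(1+\sqrt\lambda)+\frac{R^*}m=1-\lambda+\frac{R^*}m .$$
The last step uses $\delta(1+\delta)=1-\sqrt\lambda$. Letting $m\to\infty$ proves the claim. $\Box$

### 7.2. Proof that $\alpha>0.33$

Let $H(t)=\int_{t_0}^t\gamma$, so that $\alpha=\int_{t_0}^1e^{-H(t)}dt$. Put $t_1=(\sqrt5-1)/2$. For $t\ge t_1$ we have $\lambda=0$ and $\gamma(t)=1/t$. Hence
$$\int_{t_1}^1e^{-H(t)}dt=e^{-H(t_1)}\,t_1\ln(1/t_1)\ge0.2974\,e^{-H(t_1)}.$$

The function $\gamma$ is decreasing, so $e^{-H}$ is convex and decreasing. The midpoint of $[t_0,t_1]$ is less than $4/7$. By Jensen's inequality,
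$$\int_{t_0}^{t_1}e^{-H(t)}dt\ge(t_1-t_0)\,e^{-H(4/7)}\ge0.0944\,e^{-H(4/7)}.$$

On $[t_0,t_1]$, substitute $\delta=\sqrt{1-\beta(t)}$, that is, $t=1/(2-\delta^2)$. The times $t_0$, $4/7$ and $t_1$ correspond to $\delta=0.3$, $0.5$ and $t_1$. By (4), $\kappa=\beta\delta(2+\delta)$ on this interval, which gives
$$\gamma\,dt=q(\delta)\,d\delta,\qquad q(\delta)=\frac2{(2-\delta^2)(1-\delta^2)(2+\delta)}.$$
The function $q$ is a product of log-convex functions, so it is convex and the trapezoid rule overestimates its integral. Its values at $0.3$, $0.4$, $0.5$ and $t_1$ are at most $0.5003$, $0.5392$, $0.6096$ and $0.7640$. It follows that $H(4/7)\le0.1095$ and $H(t_1)\le0.1905$. Therefore
$$\alpha\ge0.0944\,e^{-0.1095}+0.2974\,e^{-0.1905}>0.0845+0.2458>0.33 .$$
Finally, $H(1)=H(t_1)+\ln(1/t_1)<0.68$. $\Box$
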